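# BOOLEAN FUNCTIONS DETERMINED BY FEW SPECTRAL COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruck, extending a theorem of Chow, proved that the sign of a polynomial is determined among all Boolean functions by its spectral coefficients at the terms of that polynomial. In particular, every function in the class $PT_1$ of polynomial threshold functions is determined by polynomially many coefficients. We ask whether this property characterizes $PT_1$.

The main result is that it does not, and that the gap is nearly exponential. There are functions of $n$ variables that are determined by $O(n^4)$ coefficients but need $2^{\Omega(n/\log^3 n)}$ terms in every sign representation. Even a function that is determined by its $n+1$ Chow parameters can need $2^{n^{1/29}}$ terms.

In the other direction, Bruck's spectral lower bound is shown to follow, up to a factor $2n$, from determination alone. If $s\le 2^{n/7}$ coefficients determine a function and $n$ is large, then some coefficient has absolute value at least $1/(2ns)$. Thus no semibent function is determined by polynomially many coefficients.

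**Key words.** Boolean functions, Chow parameters, harmonic analysis, lower bounds, threshold functions

## 1. Introduction

A Boolean function $f:\{1,-1\}^n\to\{1,-1\}$ has a unique expansion

$$f(X)=\sum_{\alpha\in\{0,1\}^n}a_\alpha X^\alpha,\qquad X^\alpha=\prod_{i=1}^n x_i^{\alpha_i}.$$

The numbers $a_\alpha$ are its *spectral coefficients*. For $S\subseteq\{0,1\}^n$, let $V_S$ be the real span of the terms $X^\alpha$, $\alpha\in S$. The function $f$ is *$S$-threshold* if some $F\in V_S$ satisfies $fF>0$ everywhere. The least possible $|S|$ is the *density* $\operatorname{dens}(f)$, and the least possible degree of $F$ is the *threshold degree*. The class $PT_1$ consists of the families of functions of polynomially bounded density.

Call $f$ *$S$-determined* if no other Boolean function has the same coefficients $a_\alpha$, $\alpha\in S$. Bruck [3, Lemma 4.3] proved that $S$-threshold functions are $S$-determined, and used this fact to count them. It is natural to ask for a converse: if polynomially many coefficients determine a function, is it the sign of a polynomial with polynomially many terms? We allow these terms to be unrelated to the given coefficients.

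To state the question in terms of classes, let $PD$, for *polynomially determined*, consist of the families of functions that are $S$-determined for some $S$ of polynomial size. Then $PT_1\subseteq PD$, and the question is whether equality holds.

An older class lies inside $PD$. A *Chow function* is one that is determined by its constant and linear coefficients, the *Chow parameters*. We denote this class by $CH$. Chow [5] proved that it contains the linear threshold functions.

Some gaps between determination and sign representation are known. A Chow function need not be linear threshold; this goes back to Yajima and Ibaraki (see [6, §9.6]). Vershynin [12] and Chen [4] studied how many levels of the spectrum determine a random function. Anthony [1] showed that, for almost every function, the degree needed is smaller than the threshold degree by $(\frac12+o(1))\sqrt{n\ln n}$. Both degrees are then about $n/2$, and the density exceeds the number of coefficients used by at most a polynomial factor. We know of no earlier superpolynomial gap. Robust forms of the implication in the usual direction are proved in [7].

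Our results are

$$PT_1\subsetneq PD,\qquad CH\not\subseteq PT_1,\qquad LT_2\not\subseteq PD,$$

where $LT_2$ is the class computed by depth 2, polynomial size circuits of linear threshold gates. More precisely, the following hold for all large $n$.

1. Some function determined by $O(n^4)$ coefficients has density $2^{\Omega(n/\log^3 n)}$.
2. Some Chow function has density at least $2^{n^{1/29}}$.
3. If $f$ is $S$-determined and $\hat a=\max_\alpha|a_\alpha|$, then $|S|\ge\min\{2^{n/7},\,1/(2n\hat a)\}$.

The third statement should be compared with the bound $\operatorname{dens}(f)\ge1/\hat a$ of [3, Theorem 5.1]. It shows that this bound cannot separate $PD$ from $PT_1$. Counting cannot do so either, since $s$ coefficients can be described with $O(ns)$ bits.

All three statements use the same observation. The difference of two Boolean functions is integer-valued, so if it is orthogonal to a function that is very close to an integer-valued one, it is orthogonal to the latter as well.

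In §2 we make this observation precise. In §3 we apply it repeatedly to extract the digits of a linear form. In §4 we choose the form so that the resulting function has large threshold degree. In §5 and §6 we pass from degree to density and obtain the two separations. In §7 we prove the spectral bound. Three probabilistic constructions are deferred to the Appendix.

## 2. Trades and rounding

For real functions on a cube, write $\langle h,F\rangle=\sum_X h(X)F(X)$ and $\|h\|_1=\sum_X|h(X)|$. In the constructions we describe inputs by bits, with the bit $z$ standing for $1-2z$. This does not change degrees. A *term* is always a $\pm1$-valued parity of input bits.

**DEFINITION.** An *$S$-trade* is an integer-valued function orthogonal to $V_S$.

**PROPOSITION 2.1.** *A Boolean function $f$ is $S$-determined if and only if there is no nonempty set $B$ for which $f1_B$ is an $S$-trade.*

*Proof.* The other Boolean functions are $f-2f1_B$ with $B\ne\emptyset$. Such a function has the same coefficients as $f$ on $S$ exactly when $f1_B$ is orthogonal to $V_S$. $\square$

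**LEMMA 2.1.** *Let $h\neq0$ and $R$ be integer-valued, and let $\langle h,y\rangle=0$. If $|y-R|<1/\|h\|_1$ on the support of $h$, then $\langle h,R\rangle=0$.*

*Proof.* The integer $\langle h,R\rangle=\langle h,R-y\rangle$ has absolute value less than 1. $\square$

*Example.* Suppose that $\langle h,L\rangle=0$, that $\|h\|_1<Q$ for a large integer $Q$, and that on the support of $h$ the function $L$ takes only the values $-1,1,Q-1,Q+1$. Then $h$ is orthogonal to the nearest integer $R$ to $L/Q$, and hence to $L-QR$. The latter takes the values $-1,1,-1,1$, a sign pattern that no threshold on $L$ produces.

## 3. Extracting digits

Fix integers $Q\ge4$ and $t\ge1$, and let

$$\mathcal C=\Big\{\sum_{j=1}^t\varepsilon_jQ^j:\ \varepsilon_j\in\{0,1\}\Big\}.$$

Given an affine function $L:\{0,1\}^\nu\to\mathbb Z$, define

$$g(z)=\begin{cases}-1&\text{if }L(z)\in\mathcal C,\\ 1&\text{otherwise.}\end{cases}\tag{1}$$

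As a function of $L$, this has about $2^{t+1}$ sign changes. Nevertheless, degree 4 is enough to exclude all small trades, whatever the value of $t$.

**THEOREM 3.1.** *Let $h$ be integer-valued and orthogonal to all polynomials of degree at most 4. If $hg\ge0$ everywhere and $36\|h\|_1^3<Q^2$, then $h=0$.*

*Proof.* Suppose that $W=\|h\|_1\ge1$. Define functions on the whole cube by

$$y_1=L/Q^t,\qquad R_j=\begin{cases}1&\text{if }y_j>1/2,\\0&\text{otherwise,}\end{cases}\qquad y_{j+1}=Q(y_j-R_j).$$

Each $y_j$ is an affine function of $z,R_1,\dots,R_{j-1}$, and

$$L=\sum_{j=1}^tR_jQ^{t+1-j}+y_{t+1}.$$

Let $Z=g^{-1}(-1)$. On $Z$, the $R_j$ are the digits of $L$, and $0\le y_j-R_j\le2/Q$. It follows that $Z=\{y_{t+1}=0\}$.

We show by induction on $j\le t$ that $h$ is orthogonal to every polynomial of degree at most 4 in $z,R_1,\dots,R_j$. The case $j=0$ is the hypothesis. Assume the case $j-1$, and put $\Phi=y_j^2(y_j-1)^2$. Then $\langle h,\Phi\rangle=0$, and $\Phi\le9/Q^2$ on $Z$. Since $hg\ge0$,

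$$\sum_{z\notin Z}|h|\Phi=\sum_{z\in Z}|h|\Phi\le\frac{9W}{Q^2}.$$

Thus $\Phi\le9W/Q^2$ on the whole support of $h$. The farther of 0 and 1 is at distance at least $1/2$ from $y_j$, so $(y_j-R_j)^2\le4\Phi$. On the support of $h$ we therefore have

$$|y_j-R_j|\le\frac{6\sqrt W}{Q}<\frac1W.$$

All the variables are bits, so it remains to treat the monomials $R_jP$, where $P$ is a product of at most three of the variables $z_i,R_1,\dots,R_{j-1}$. By induction $\langle h,y_jP\rangle=0$. Lemma 2.1 gives $\langle h,R_jP\rangle=0$, which completes the induction.

In particular $\langle h,y_{t+1}^2\rangle=0$, so $h$ vanishes outside $Z$. Now $h\le0$ and $\langle h,1\rangle=0$, so $h=0$. $\square$

## 4. A lower bound on the degree

We need two properties of $L$. Its level sets must be small, so that Theorem 3.1 covers every trade that can arise. They must also be rich enough that a polynomial of low degree in $z$ does no better than a polynomial of low degree in $L$.

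From here through §6, $k$ is a sufficiently large integer and

$$t=\lceil\log_2k\rceil,\quad Q=2^{12k},\quad M=Q^{t+1},\quad m=k+\log_2M,\quad \nu=m+2k+2,\quad d=\Big\lfloor\frac{k}{100t^2}\Big\rfloor.$$

Thus $\nu=\Theta(k\log k)$ and $d=\Theta(\nu/\log^3\nu)$. Let $\mathcal T=\mathcal C\cup(\mathcal C+1)$, a subset of $[0,M)$.

**PROPOSITION 4.1.** *There is an affine function $A:\{0,1\}^m\to\mathbb Z$, with mean $\bar A$, such that the following hold for every $\ell\in\mathcal T$.*

(a) *At most $2^{k+1}$ points satisfy $A(x)\equiv\ell\pmod M$.*

(b) *There is a probability distribution $\rho_\ell$ on*

$$Y_\ell=\{x:\ A(x)\equiv\ell\ (\mathrm{mod}\ M),\ |A(x)-\bar A|\le kM\}$$

*under which every polynomial of degree at most $d$ has the same mean as on the whole cube.*

*Proof.* See Appendix A. $\square$

Write $z=(x,u)$ with $u\in\{0,1\}^{2k+2}$, and let $|u|$ be the number of ones in $u$. Set

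$$L(x,u)=A(x)+M(|u|-c_0),\qquad c_0=k+\lceil\bar A/M\rceil.$$

From now on, $g$ is the function (1) for this $L$.

**THEOREM 4.1.** *The function $g$ equals $-1$ at no more than $2^{4k}$ points, and its threshold degree exceeds $d$.*

*Proof.* By (a), the number of such points is at most $2^t\cdot2^{k+1}\cdot2^{2k+2}\le2^{4k}$.

Suppose that $gF>0$ and $\deg F\le d$. We first symmetrize in $u$, as in Minsky and Papert [11]. The mean of a product of $j$ distinct bits of $u$ over $|u|=\omega$ is $\binom\omega j/\binom{2k+2}j$. Hence the mean of $F(x,u)$ over $|u|=\omega$ is a polynomial $G(x,\omega)$ of total degree at most $d$. For real $\ell$, let

$$\omega(x,\ell)=c_0+\frac{\ell-A(x)}M,\qquad p(\ell)=2^{-m}\sum_xG(x,\omega(x,\ell)).$$

Since $G(x,\omega(x,\ell))$ has total degree at most $d$ in $(x,\ell)$, we have $\deg p\le d$.

Let $\ell\in\mathcal T$ and $x\in Y_\ell$. Then $\omega(x,\ell)$ is an integer between 0 and $2k+2$, and $L(x,u)=\ell$ whenever $|u|=\omega(x,\ell)$. By (b), we may compute $p(\ell)$ with $x$ drawn from $\rho_\ell$. This expresses $p(\ell)$ as an average of values of $F$ on $\{L=\ell\}$.

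So $p$ is negative on $\mathcal C$ and positive on $\mathcal C+1$. These sets interlace, and $p$ has at least $2^{t+1}-1>d$ roots, a contradiction. $\square$

The next lemma lets us re-encode the input of $g$ without losing determination.

**LEMMA 4.1.** *Let $\Gamma$ be a subset of a cube, and let $\pi:\Gamma\to\{0,1\}^\nu$ have fibers of size at most $4^k$. Let $f$ be a Boolean function equal to $g\circ\pi$ on $\Gamma$. Suppose that*

(i) *some $E\in V_S$ vanishes on $\Gamma$ and satisfies $fE>0$ outside $\Gamma$;*

(ii) *for every polynomial $P$ of degree at most 4, some member of $V_S$ equals $P\circ\pi$ on $\Gamma$.*

*Then $f$ is $S$-determined.*

*Proof.* Let $f1_B$ be an $S$-trade. By (i), $B\subseteq\Gamma$. Put $h(z)=g(z)\,|B\cap\pi^{-1}(z)|$. By (ii), $h$ is orthogonal to all polynomials of degree at most 4. In particular its values sum to zero, so

$$\|h\|_1=2\sum_{g(z)=-1}|h(z)|\le2\cdot2^{4k}\cdot4^k\le2^{7k}.$$

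Since $36\cdot2^{21k}<Q^2$, Theorem 3.1 gives $h=0$. Thus $B$ is empty. $\square$

Taking $\pi$ to be the identity and $E=0$, we obtain a separation in terms of degree.

**COROLLARY 4.1.** *The function $g$ of $\nu$ variables is determined by its coefficients of degree at most 4, and has threshold degree $\Omega(\nu/\log^3\nu)$.*

## 5. Separating the two classes

Krause and Pudlák [9] convert degree bounds into density bounds by encoding each variable with fresh random bits. That would give fibers of size $2^{\Omega(\nu)}$, too large for Lemma 4.1. We follow their idea, but take the random bits from two small linear codes.

**PROPOSITION 5.1.** *There are vectors $b_1,\dots,b_\nu,c_1,\dots,c_\nu\in\mathbb F_2^k$ such that $D_I=\sum_{i\in I}b_ic_i^T$ has rank greater than $d/8$ whenever $|I|>d$.*

*Proof.* See Appendix B. $\square$

**THEOREM 5.1.** *For all large $n$ there is a function $f$ of $n$ variables that is determined by $O(n^4)$ coefficients and has density $2^{\Omega(n/\log^3n)}$. Hence $PT_1\subsetneq PD$.*

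*Proof.* First let $n=3\nu$, with input $(v,v',v'')$. Let $\Gamma$ consist of the inputs for which

$$v'=(b_i\cdot\xi)_{i\le\nu},\qquad v''=(c_i\cdot\eta)_{i\le\nu}$$

for some $\xi,\eta\in\mathbb F_2^k$. Define $\pi$ by $z_i=v_i\oplus v_i'v_i''$. Its fibers have size at most $4^k$. Let $f=g\circ\pi$ on $\Gamma$ and $f=1$ elsewhere.

The set $\Gamma$ is a linear code. Condition (i) of Lemma 4.1 holds with $E=\sum(1-\chi)$, where $\chi$ runs over a basis of its parity checks. Each $z_i$ depends on three input bits, so $O(n^4)$ terms suffice for (ii). This proves determination.

Now suppose that $fF>0$ and that $F$ has at most $2^{d/8}$ terms. Parametrize $\Gamma$ by $(z,\xi,\eta)$. A term whose $v$-variables are indexed by $I$ becomes

$$(-1)^{\sum_{i\in I}z_i+\xi^TD_I\eta+b\cdot\xi+c\cdot\eta}$$

for some $b,c\in\mathbb F_2^k$. Its average over $\eta$ is zero for all $z$ unless $D_I^T\xi=c$. If $|I|>d$, a random $\xi$ satisfies this equation with probability less than $2^{-d/8}$.

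Hence there is a $\xi$ for which averaging over $\eta$ removes all terms with $|I|>d$. What remains is a polynomial of degree at most $d$ in $z$ with the sign of $g$, contrary to Theorem 4.1. Thus $\operatorname{dens}(f)>2^{d/8}$.

For general $n$, take the largest $k$ with $3\nu\le n$, and require the unused bits to be zero on $\Gamma$. $\square$

## 6. Chow functions that are not polynomial threshold

To apply Lemma 4.1 with only constant and linear terms, we make $\Gamma$ the set of 0–1 solutions of a system of linear equations over $\mathbb R$. A generic combination $E$ of these equations is an affine function that vanishes at no other point of the cube. Setting $f=\operatorname{sgn}E$ outside $\Gamma$ then gives (i).

For (ii), introduce a bit $\zeta_{i,\varepsilon}$ for each $i\in\{1,\dots,\nu\}^4$ and $\varepsilon\in\{0,1\}^4$. Write $z_j$ for $\zeta_{(j,j,j,j),1111}$, and impose

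$$\sum_\varepsilon\zeta_{i,\varepsilon}=1,\qquad\sum_{\varepsilon:\,\varepsilon_l=1}\zeta_{i,\varepsilon}=z_{i_l}\quad(l=1,\dots,4).\tag{2}$$

For each $z$ there is exactly one 0–1 solution, in which $\zeta_{i,\varepsilon}$ indicates that $(z_{i_1},\dots,z_{i_4})=\varepsilon$. On these solutions, every polynomial of degree at most 4 in $z$ is affine in $\zeta$.

This already gives a Chow function of $16\nu^4$ variables with threshold degree greater than $d/4$. To bound the density, we need an encoding that linear equations can check and linear forms can decode, but that hides the data from parities.

We encode $r$ data bits $\zeta_1,\dots,\zeta_r$ together with a *mask* bit $\beta$. Let $\mathcal K$ be a set of *slots*. A *mode* is a map from $\mathcal K$ to the set of symbols $\{0,\zeta_1,\dots,\zeta_r,\beta\}$.

**PROPOSITION 6.1.** *For large $r$ there are a set $\mathcal K$ of slots and a set $\mathcal M$ of at least two modes, both of size $O(r\log r)$, with the following properties.*

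(a) *For distinct $\mu,\mu^*\in\mathcal M$ and every symbol $\sigma\ne0$, some slot $\kappa$ has $\mu^*(\kappa)=0$ and $\mu(\kappa)=\sigma$.*

(b) *For every nonempty $T\subseteq\mathcal K$, at least a quarter of the modes put $\beta$ in an odd number of slots of $T$.*

*Proof.* See Appendix C. $\square$

The encoding of a triple $(\mu^*,\zeta,\beta)$ consists of the following $O(r^2\log^2r)$ bits:

- $e_\mu$ for $\mu\in\mathcal M$, equal to 1 exactly when $\mu=\mu^*$;
- $p_\kappa$ for $\kappa\in\mathcal K$, equal to the value of the symbol $\mu^*(\kappa)$;
- $q_{\kappa\mu}=p_\kappa\oplus e_\mu$ for all $\kappa$ and $\mu$.

**LEMMA 6.1.** *The encodings are exactly the 0–1 solutions of a system of linear equations, and each data bit is an affine function of the encoding. Every parity of the encoding either depends only on the mode, or, for at least a quarter of the modes, changes sign whenever the mask is flipped.*

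*Proof.* Put $P_{\kappa\mu}=(p_\kappa+e_\mu-q_{\kappa\mu})/2$. This affine function equals $p_\kappa e_\mu$ on encodings. Hence encodings satisfy

$$\sum_\mu e_\mu=1,\qquad\sum_\mu P_{\kappa\mu}=p_\kappa,$$

$$P_{\kappa\mu}=0\ \text{ if }\mu(\kappa)=0,\qquad P_{\kappa\mu}=P_{\kappa'\mu}\ \text{ if }\mu(\kappa)=\mu(\kappa').$$

Conversely, take a 0–1 solution, and let $\mu^*$ be the mode with $e_{\mu^*}=1$. Suppose that $\mu^*(\kappa)=0$. Then $q_{\kappa\mu^*}=p_\kappa+1$, which forces $p_\kappa=0$. The numbers $P_{\kappa\mu}=-q_{\kappa\mu}/2$, $\mu\ne\mu^*$, are then nonpositive and sum to zero, so they all vanish.

By (a) and the last two families of equations, it follows that $P_{\kappa\mu}=0$ for every slot $\kappa$ and every $\mu\ne\mu^*$. Therefore $P_{\kappa\mu^*}=p_\kappa$, and $q_{\kappa\mu}=p_\kappa\oplus e_\mu$ throughout. Moreover, $p_\kappa$ depends only on the symbol $\mu^*(\kappa)$, and is zero for the symbol 0. Thus the solution is an encoding.

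By (a), every mode $\mu$ puts $\zeta_i$ in some slot $\kappa(\mu)$. Then $\zeta_i=\sum_\mu P_{\kappa(\mu)\mu}$, which is affine.

Finally, a parity of the encoding is a function of the mode times $(-1)^{\sum_{\kappa\in T}p_\kappa}$, where $T$ does not depend on the mode. If $T$ is nonempty, apply (b). $\square$

**THEOREM 6.1.** *For all large $n$ there is a Chow function of $n$ variables with density at least $2^{n^{1/29}}$. Hence $CH\not\subseteq PT_1$.*

*Proof.* Split $\{1,\dots,\nu\}$ into $\lambda=\lfloor k^{1/4}/t\rfloor$ blocks of nearly equal size. Sort the bits $\zeta_{i,\varepsilon}$ into $\lambda^4$ groups according to the blocks that contain $i_1,\dots,i_4$. Each group has $k^{3+o(1)}$ bits, and these depend on at most $4\lceil\nu/\lambda\rceil$ bits of $z$.

Encode each group with its own mode and mask. The bits of these encodings, $k^{7+o(1)}$ in all, are the variables of $f$. Take $k$ as large as $n$ permits, so that $n=k^{7+o(1)}$, and require any unused variables to be zero.

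Let $\Gamma$ be defined by these requirements, the equations of Lemma 6.1, and (2), with each data bit replaced by its affine expression. A point of $\Gamma$ is specified by $z$, the modes and the masks. So the map $\pi$ that returns $z$ has fibers of size $2^{O(t\lambda^4)}\le4^k$. Put $f=g\circ\pi$ on $\Gamma$ and $f=\operatorname{sgn}E$ elsewhere, with $E$ as at the start of this section. By Lemma 4.1, $f$ is a Chow function.

Let

$$\gamma=\Big\lfloor\frac d{4\lceil\nu/\lambda\rceil}\Big\rfloor=k^{1/4-o(1)}.$$

Suppose that $fF>0$ and that $F$ has at most $(4/3)^\gamma$ terms. Say that a term *uses* a group if its factor from that group is not a function of the mode alone. Choose the modes independently at random, and average over the masks. By Lemma 6.1, a term that uses more than $\gamma$ groups becomes identically zero, except with probability at most $(3/4)^{\gamma+1}$. Some choice of modes therefore removes all such terms.

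Each remaining term depends on at most $d$ bits of $z$. The average of $F$ thus has degree at most $d$ and the sign of $g$, contrary to Theorem 4.1. So $\operatorname{dens}(f)>(4/3)^\gamma$, where $\gamma=n^{1/28-o(1)}$. $\square$

## 7. The spectral lower bound

In §3, rounding produced new functions because the trade was confined to a thin set. We now show that on the whole cube it produces only a few more terms, and deduce the spectral bound. The method, which combines short relations obtained by counting with a local limit estimate, is adapted from Kuperberg, Lovett and Peled [10].

Let $N=2^n$, $s=|S|\ge2$ and $K=\lceil4s\log_2s\rceil$. A *short trade* is a nonzero $S$-trade with values in $\{0,\pm1\}$ and at most $K$ nonzero values. Let $U$ be the space of functions orthogonal to all short trades. We write $XY$ for the coordinatewise product of two points, and $\|\theta\|$ for the distance from a real number $\theta$ to $\mathbb Z$.

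**LEMMA 7.1.** *Every set of $K$ points contains the support of a short trade. Moreover, $U=V_{S'}$ for some $S'\supseteq S$ with $|S'|<K$.*

*Proof.* As $B$ runs over the subsets of a set of $K$ points, the vector $(\sum_{X\in B}X^\alpha)_{\alpha\in S}$ takes at most $(K+1)^s<s^{4s}\le2^K$ values. Two subsets give the same vector, and the difference of their indicators is a short trade.

Translates $h(XY)$ of a short trade $h(X)$ are short trades. So $U$ is translation invariant, and is therefore spanned by terms. It contains $V_S$. If $\dim U\ge K$, there are $K$ points at which the members of $U$ take arbitrary values. This is impossible, since those points support a short trade. $\square$

**LEMMA 7.2.** *Suppose that $5K^6n\le N$. If $F\in U$ and $\sum_X\|F(X)\|^2\le Kn$, then the function $R$ obtained by rounding $F$ to the nearest integer lies in $U$.*

*Proof.* Call $Y$ bad if $\|F(Y)\|>1/(2K^2)$. There are at most $4K^5n$ bad points. Fix $X$. Choose distinct points $X_1,\dots,X_K$ so that no $XX_iX_j$ with $i\ne j$ is bad. This can be done greedily, since each step excludes fewer than $K(4K^5n+1)\le N$ points.

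Take a short trade on these points, with $X_i$ in its support, and translate it by $XX_i$. The translate expresses $F(X)$ as a signed sum of fewer than $K$ values of $F$ at points that are not bad. Hence $\|F(X)\|\le1/(2K)$ for every $X$. By Lemma 2.1, $R$ is orthogonal to all short trades. $\square$

**THEOREM 7.1.** *Let $n$ be sufficiently large, and let $f$ be $S$-determined with $2\le s\le2^{n/7}$. Then $\sum_{\alpha\in S'}|a_\alpha|>1/2$. In particular, $s>1/(2n\hat a)$.*

*Proof.* We have $K\le ns$, so the second assertion follows from the first, and Lemma 7.2 applies.

Suppose that the sum is at most $1/2$. Then $\varphi=\sum_{\alpha\in S'}a_\alpha X^\alpha$ satisfies $|\varphi|\le1/2$. Let $f'$ be a random Boolean function with independent values and mean $\varphi$, and put $h=(f-f')/2$. Then $\mathbb Eh$ is orthogonal to $U$. Each $h(X)$ takes two consecutive integer values, with probabilities $p_X,1-p_X\in[1/4,3/4]$.

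Let $\Lambda$ be the lattice of integer-valued functions in $U$. It contains the terms indexed by $S'$, so the torus $U/\Lambda$ has Euclidean volume at most $N^{K/2}$. The map $F\mapsto e^{2\pi i\langle h,F\rangle}$ is a character of this torus, and is trivial exactly when $h\perp U$. Hence $\Pr(h\perp U)$ is the average over the torus of

$$\psi(F)=\mathbb E\,e^{2\pi i\langle h,F\rangle}=\prod_X\psi_X(F(X)),\qquad\psi_X(\theta)=\mathbb E\,e^{2\pi i\theta(h(X)-\mathbb Eh(X))}.$$

We use the two estimates

$$|\psi_X(\theta)|^2=1-4p_X(1-p_X)\sin^2\pi\theta\le e^{-2\|\theta\|^2},\tag{3}$$

$$\psi_X(\theta)=\exp\big(-2\pi^2p_X(1-p_X)\theta^2+O(|\theta|^3)\big)\qquad(\theta\to0).\tag{4}$$

Let $\mathcal B=\{F\in U:\langle F,F\rangle\le Kn\}$. By the Cauchy–Schwarz inequality, every $F\in\mathcal B$ satisfies $|F(X)|\le K\sqrt{n/N}$. Thus $\mathcal B$ embeds in the torus, and on $\mathcal B$ we have $\sum_X|F(X)|^3\le K^2n^{3/2}/\sqrt N=o(1)$. By (4),

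$$\operatorname{Re}\psi(F)\ge\tfrac12e^{-5\langle F,F\rangle}\qquad(F\in\mathcal B).$$

By Lemma 7.2, every point of the torus outside the image of $\mathcal B$ has $\sum_X\|F(X)\|^2>Kn$. There (3) gives $|\psi|\le e^{-Kn}$. The unit ball of $U$ has volume at least $K^{-K/2}$. Therefore, for large $n$,

$$\Pr(h\perp U)\ge\tfrac12e^{-5}(KN)^{-K/2}-e^{-Kn}\ge\frac{2^{-Kn}}{600}>\Big(\frac34\Big)^N\ge\Pr(f'=f).$$

So some $f'\ne f$ has the same coefficients as $f$ on $S'$, a contradiction. $\square$

A family of functions is *semibent* [3] if $\hat a\le2^{-\varepsilon n}$ for some fixed $\varepsilon>0$. Bruck [3, §6] showed that the Complete Quadratic function is semibent and lies in $LT_2$.

**COROLLARY 7.1.** *It takes $2^{\Omega(n)}$ coefficients to determine a semibent function. Hence $LT_2\not\subseteq PD$.*

## 8. Concluding remarks

A function determined by few spectral coefficients must have a large coefficient, as a polynomial threshold function must. It need not have a short sign representation, even when the coefficients are just the Chow parameters.

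Our examples depend on polynomially many random choices, and it would be good to have explicit ones. We have not tried to optimize the exponent $1/29$, and we do not know whether the bound of Theorem 5.1 can be raised to $2^{\Omega(n)}$. We also have no upper bound on the circuit complexity of these classes.

**QUESTION.** Does every Chow function have a Boolean circuit of polynomial size?

## Appendix

### A. The linear form

*Proof of Proposition 4.1.* Let $A(x)=w_0+\sum_iw_ix_i$, with $w_0,\dots,w_m$ independent and uniform in $\{0,\dots,M-1\}$. The residues $A(x)\bmod M$ are uniform and pairwise independent, as in subset sum hashing [8]. Put

$$\delta=e^{-k^2/m},\qquad\Delta=(m+1)^d.$$

Since $m=k(12t+13)$, for large $k$ we have

$$\delta\le e^{-k/(25t)},\qquad\Delta^2\le e^{k/(50t)},\qquad\delta^{-3}\le2^k.$$

Fix $\ell\in\mathcal T$, and let $Y_\ell^0=\{x:A(x)\equiv\ell\pmod M\}$. For a parity $\chi$, the sum of $\chi$ over $Y_\ell^0$ has variance at most $2^m/M=2^k$. Its mean is $2^k$ if $\chi=1$, and 0 otherwise. By Chebyshev's inequality, it deviates from its mean by more than $\delta2^k$ with probability at most $\delta$.

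The condition $|A(x)-\bar A|>kM$ does not involve $w_0$. By Hoeffding's inequality it holds for at most a fraction $2\delta^2$ of the cube. Averaging over $w_0$ and using Markov's inequality, we find that $|Y_\ell^0\setminus Y_\ell|>\delta2^k$ with probability at most $2\delta$.

There are at most $4k$ values of $\ell$ and at most $\Delta^2$ parities of degree at most $2d$. Since $4k(\Delta^2+2)\delta<1$, we can fix $A$ for which none of these events occurs. Then (a) holds, and every nonconstant parity of degree at most $2d$ has mean at most $4\delta$ in absolute value on $Y_\ell$.

It remains to make these means exactly zero in degree at most $d$, without enlarging the support. (For related results on random supports, see [2].) The Gram matrix of the parities of degree at most $d$, under the uniform distribution on $Y_\ell$, has the form $I+J$. The operator norm of $J$ on $\ell_1$ is at most $4\delta\Delta\le1/3$. Let $e$ be the unit vector of the constant parity, and put $c=(I+J)^{-1}e$. Then $\|c-e\|_1\le1/2$, so the function $\sum_\chi c_\chi\chi$ is positive. Take it as the density of $\rho_\ell$ with respect to the uniform distribution on $Y_\ell$. The equation $(I+J)c=e$ says that $\rho_\ell$ has total mass 1 and satisfies (b). $\square$

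### B. The two codes

*Proof of Proposition 5.1.* Choose the vectors independently and uniformly. Fix $I$ with $|I|>d$, and a subset $I'\subseteq I$ of size $d$.

If the $b_i$, $i\in I'$, span fewer than $d/2$ dimensions, then more than $d/2$ of them lie in the span of their predecessors. The probability of so small a span is therefore at most

$$2^d\,(2^{d/2-k})^{d/2}\le2^{d-kd/4}.$$

Otherwise, fix everything except the $c_i$, $i\in I'$. Then $D_I$ is uniform on an affine space of dimension at least $kd/2$. At most $2^{kd/4}$ matrices have rank at most $d/8$, so $D_I$ is one of them with probability at most $2^{-kd/4}$.

Summing over $I$, the probability of failure is at most $2^{\nu+d+1-kd/4}<1$. $\square$

### C. The modes

*Proof of Proposition 6.1.* Let $\mathcal K=\{1,\dots,r\}\times\{1,\dots,\lceil40\ln r\rceil\}$. Choose $72|\mathcal K|$ modes by taking all values $\mu(i,j)$ independently and uniformly from $\{0,\zeta_i,\beta\}$.

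For given $\mu,\mu^*,\sigma$, property (a) fails with probability at most $(8/9)^{40\ln r}\le r^{-4}$. There are $O(r^3\log^2r)$ such triples. When (a) holds, the chosen modes are distinct.

For nonempty $T$, a random mode puts $\beta$ in an odd number of slots of $T$ with probability $(1-3^{-|T|})/2\ge1/3$. By Hoeffding's inequality, (b) fails for $T$ with probability at most $e^{-|\mathcal K|}$. There are fewer than $2^{|\mathcal K|}$ sets $T$.

The total probability of failure tends to zero. $\square$
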